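# RESONANT STEP SIZES FOR THE FORWARD-BACKWARD METHOD IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sahu, Ansari and Yao [*Taiwanese J. Math.*, 19 (2015), 481-503] studied a Tikhonov-regularized forward-backward method for $0\in Az+Bz$, where $A$ is accretive and satisfies a range condition, and $I-\xi B$ is a nonexpansive self-mapping for $0<\xi<\gamma$. Under these assumptions, normalized to $\gamma=1$, we determine the step sizes $c_n\in(0,1)$ for which the method without regularization drives the residual of every solvable problem to zero. Over superreflexive spaces, with arbitrary norms, the condition is that $\sum c_n^2$ and $\sum c_n(1-c_n)$ both diverge. Over all Banach spaces this is not enough: an explicit class of asymptotically periodic step sizes must also be excluded. The proof rests on a formula for the exact worst-case residual, attained in $\ell_\infty$, which also gives a Baillon-Bruck type estimate with the best constant.

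*Key words and phrases*: Accretive operator, Asymptotic regularity, Coalescing random walks, Forward-backward method, Superreflexive space.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Banach space $X$, let $A\subseteq X\times X$ be accretive with $\overline{D(A)}\subseteq C\subseteq\bigcap_{t>0}R(I+tA)$, and let $B:C\to X$. Consider the problem

$$\text{find } z\in C \text{ such that } 0\in Az+Bz. \tag{$\mathscr P$}$$

Following Sahu, Ansari and Yao [16], $B$ has the *property* $(\mathscr N)$ *on* $(0,\gamma)$ if $I-\xi B$ is a nonexpansive mapping of $C$ into itself for each $\xi\in(0,\gamma)$. We take $\gamma$ finite. After multiplying $A$ and $B$ by $\gamma$ we may assume that $\gamma=1$, and we then call $(\mathscr P)$ *admissible*. Its solution set is denoted by $Z$. The forward-backward method is

$$x_0\in C,\qquad x_n=J^A_{c_n}(I-c_nB)x_{n-1},\qquad c_n\in(0,1), \tag{1.1}$$

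and the *residual* at $x\in D(A)$ is $\operatorname{res}(x)=\inf\{\|a+Bx\|:a\in Ax\}$.

The property $(\mathscr N)$ makes sense in every Banach space. Section 4 of [16] uses it in that generality, with a fixed step size and a Tikhonov term that produces an approximating fixed point sequence. We ask: *for which step sizes does the property $(\mathscr N)$ alone force $\operatorname{res}(x_n)\to0$?*

Each half of (1.1) has its own classical condition. For $B=0$ in Hilbert spaces it is $\sum c_n^2=\infty$, due to Brézis and Lions [4]. For $A=0$ it is Groetsch's condition $\sum c_n(1-c_n)=\infty$ [8]. Extending work of Ishikawa [11] and of Baillon and Bruck [1], Cominetti, Soto and Vaisman [6] showed that the latter suffices in every normed space, with an explicit rate. Bravo and Cominetti [3] found the exact worst case. The natural guess for (1.1) is therefore

$$\sum_{n=1}^\infty c_n^2=\infty\quad\text{and}\quad\sum_{n=1}^\infty c_n(1-c_n)=\infty. \tag{D}$$

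The usual treatments of the composition rely on uniform convexity; see Bruck and Reich [5] and López, Martín-Márquez, Wang and Xu [14]. Closest to our approach is the work of Contreras and Peypouquet [7]. They extended an inequality of Kobayashi [13] to (1.1) and compared the iterates with the semigroup when $\sum c_n^2<\infty$. Their three-term inequality is our starting point. For a constant step size, asymptotic regularity can be deduced from it by the argument of Reich and Shafrir [15], in the form given by Gutiérrez and Walsh [9]. We know of no earlier characterization of the step sizes for (1.1) in the absence of convexity assumptions on the norm.

We show that the guess (D) is correct in superreflexive spaces and false in general. For admissible problems with $Z\ne\emptyset$, our results are the following.

1. For every step size sequence, the exact worst-case residual over all Banach spaces is given by an explicit recursion and is attained in $\ell_\infty$ (Theorem 3.1).
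2. In every Banach space, $\operatorname{res}(x_n)\le2\operatorname{dist}(x_0,Z)\big(\sum_{k\le n}c_k^2(1-c_k)\big)^{-1/2}$, and the constant $2$ is the best possible (Theorem 3.2).
3. The residual tends to zero for all such problems if and only if $\{c_n\}$ is not *resonant* in the sense of Definition 3.1 (Theorem 3.3). Some resonant sequences satisfy (D).
4. The residual tends to zero for all such problems in superreflexive spaces if and only if (D) holds (Theorem 4.1).

The use of a random walk and of a sup-norm extremal example follows the ideas of [6] and [3]. Our walk consists of two particles which share a clock, and this clock is the cause of resonance. Section 2 contains the tools. Sections 3 and 4 treat general and superreflexive spaces, respectively. Section 5 gives applications to strong convergence and to problems without solutions.

## 2. Preliminaries and Notations

Throughout, $\{c_n\}\subset(0,1)$ and

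$$t_n=\sum_{k\le n}c_k,\qquad \mu_n=\frac{1-c_n}{c_n},\qquad w_n=c_n^2(1-c_n),\qquad W_n=\sum_{k\le n}w_k,$$

with $t_0=W_0=0$. For the iterates (1.1) we put $v_n=(x_{n-1}-x_n)/c_n$.

### 2.1. Geometry of Banach spaces

A $\kappa$-*tree of height* $N$ is a binary tree of vectors, with generations $0,\dots,N$, in which each nonterminal vector is the midpoint of two children at distance at least $\kappa$ from each other. By a theorem of James [12], a ball in a superreflexive space does not contain $\kappa$-trees of arbitrarily large height for any fixed $\kappa>0$. The following consequence is standard; compare [2].

**Lemma 2.1.** *Let $X$ be superreflexive and $\Lambda,\kappa>0$. There is $\delta>0$ such that, for every $\Lambda$-Lipschitz mapping $x$ from an interval of length $\ell>0$ into $X$, some subinterval $[t-h,t+h]$ satisfies*

$$h\ge\delta\ell,\qquad \|x(t-h)+x(t+h)-2x(t)\|\le\kappa h.$$

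*Proof.* Choose $N$ so that the ball of radius $\Lambda$ contains no $\kappa$-tree of height $N$. If $\delta=2^{-N}$ failed, the difference quotients of $x$ over the dyadic subintervals would form such a tree. ■

### 2.2. Accretive operators

Accretivity means that $\|x-x'\|\le\|x-x'+\lambda(a-a')\|$ whenever $a\in Ax$, $a'\in Ax'$ and $\lambda>0$. Thus $J_\lambda^A=(I+\lambda A)^{-1}$ is nonexpansive on its domain. Recall that a nonexpansive mapping from a subset of a metric space into $\ell_\infty^k$ extends nonexpansively to the whole space, coordinate by coordinate.

**Lemma 2.2.** *Let $E=\ell_\infty^k$. Every accretive set $A_0\subseteq E\times E$ containing $(0,0)$ is contained in an $m$-accretive operator.*

*Proof.* For $\varepsilon>0$, extend $J_\varepsilon^{A_0}$ to a nonexpansive $S_\varepsilon:E\to E$. The operator $A_\varepsilon=(I-S_\varepsilon)/\varepsilon$ is $m$-accretive. Its resolvent $Q_\varepsilon=(I+A_\varepsilon)^{-1}$ is nonexpansive and satisfies $Q_\varepsilon(x+\varepsilon a+a)=x+\varepsilon a$ for $(x,a)\in A_0$. In particular it fixes $0$.

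By the Arzelà-Ascoli theorem, $Q_\varepsilon$ converges locally uniformly to a mapping $Q$ along some sequence $\varepsilon\to0$. The set $A=\{(Qy,y-Qy):y\in E\}$ is accretive, contains $A_0$, and satisfies $R(I+A)=E$. ■

### 2.3. Coalescing random walks

Consider the pairs of integers $(m,n)$ with $0\le m\le n$. Those with $m=0$ or $m=n$ form the *boundary*. At the other pairs, define

$$Lf(m,n)=\mu_mf(m-1,n)+\mu_nf(m,n-1)+f(m-1,n-1)-(1+\mu_m+\mu_n)f(m,n).$$

Induction on $m+n$ gives the *maximum principle*: if $Lf\ge0$, and $f\le0$ on the boundary, then $f\le0$. The *gap* $M(m,n)=t_n-t_m$ satisfies

$$LM=(1-c_m)-(1-c_n)+(c_m-c_n)=0.$$

Define $d$ and $\rho_n$ by

$$Ld=0,\qquad d(n,n)=0,\qquad d(0,n)=1\ \ (n\ge1),\qquad \rho_n=\frac{d(n-1,n)}{c_n}. \tag{2.1}$$

Then $d(m,n)>0$ for $m<n$, and $\rho_n$ depends only on $c_1,\dots,c_n$.

Take independent Poisson processes $N_0$ of rate $1$ and $N_k$ of rate $\mu_k$, $k\ge1$. A particle at the site $k\ge1$ moves to $k-1$ at the next ring of $N_0$ or $N_k$, so its holding time is exponential with mean $c_k$. Start one particle at each site, all driven by the same processes. They keep their order, and particles that meet stay together.

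Two particles, stopped at the boundary, form a Markov chain with generator $L$. Along its finitely many transitions, $f$ is a submartingale if $Lf\ge0$, and $M$ is a martingale. If $\tau_n$ is the time at which the particle from $n$ reaches $0$, then $0=\tau_0<\tau_1\le\tau_2\le\cdots$ and

$$d(m,n)=\mathbb P(\tau_m\ne\tau_n). \tag{2.2}$$

Hence $d$ satisfies the triangle inequality. The equation $Ld(n,n+1)=0$ can be rewritten as

$$\rho_n-\rho_{n+1}=\mu_n\,\mathbb P(\tau_{n-1}<\tau_n<\tau_{n+1}).$$

Therefore

$$\rho_{n+1}\le\rho_n\le(1+\mu_nc_{n+1})\rho_{n+1}. \tag{2.3}$$

### 2.4. The property $(\mathscr N)$

For an admissible problem, $T=I-B$ is nonexpansive, as one sees by letting $\xi\to1$. For $r\in(0,1)$, the mapping $J_r^{A,B}=J_r^A(I-rB)$ is nonexpansive with fixed point set $Z$ [16, Proposition 2.4]. Since $x=J_r^A(x+ra)$ for $a\in Ax$, we have

$$\|x-J_r^{A,B}x\|\le r\operatorname{res}(x),\qquad x\in D(A). \tag{2.4}$$

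Part (b) of the next proposition is the inequality of [7, Lemma 5.1]. We include a proof valid in every Banach space.

**Proposition 2.1.** *For an admissible problem and the iterates (1.1), the following hold.*

(a) *$\|v_{n+1}\|\le\operatorname{res}(x_n)\le\|v_n\|$ for $n\ge1$.*

(b) *The function $u(m,n)=\|x_m-x_n\|$ satisfies $Lu\ge0$.*

*Proof.* Put $y_k=Tx_k$. Then (1.1) says that

$$a_n:=\mu_n(x_{n-1}-x_n)+y_{n-1}-x_n\in Ax_n. \tag{2.5}$$

We have $c_n(a_n+Bx_n)=(I-c_nB)x_{n-1}-(I-c_nB)x_n$. Together with (2.4), this gives (a). Moreover,

$$(1+\mu_m+\mu_n)(x_n-x_m)+a_n-a_m=\mu_m(x_n-x_{m-1})+\mu_n(x_{n-1}-x_m)+y_{n-1}-y_{m-1}. \tag{2.6}$$

By accretivity, the left side has norm at least $(1+\mu_m+\mu_n)u(m,n)$. Since $T$ is nonexpansive, (b) follows. ■

## 3. Algorithms on General Banach Spaces

### 3.1. The exact worst case

**Theorem 3.1.** *Let $\{c_n\}\subset(0,1)$.*

(a) *For an admissible problem, $z\in D(A)$ and $e\in Az+Bz$, the iterates (1.1) satisfy*

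$$\|x_m-x_n\|\le2\|x_0-z\|\,d(m,n)+\|e\|(t_n-t_m),\qquad m\le n.$$

*In particular, if $Z\neq\emptyset$, then $\operatorname{res}(x_n)\le\|v_n\|\le2\rho_n\operatorname{dist}(x_0,Z)$.*

(b) *There are an admissible problem with $X=C=\ell_\infty$ and $A$ $m$-accretive, and a point $x_0$ with $\operatorname{dist}(x_0,Z)=1$, such that $\|x_m-x_n\|=2d(m,n)$ for all $m\le n$. Hence $\|v_n\|=2\rho_n$ and $\operatorname{res}(x_n)\ge2\rho_{n+1}$.*

Letting $c_{n+1}\to0$ in (2.3) shows that, for given $c_1,\dots,c_n$, the number $2\rho_n$ is also the supremum of $\operatorname{res}(x_n)/\operatorname{dist}(x_0,Z)$.

*Proof.* (a) By (2.4), $\|x_n-z\|\le\|x_{n-1}-z\|+c_n\|e\|$. Thus $u-2\|x_0-z\|d-\|e\|M\le0$ on the boundary. Apply Proposition 2.1 and the maximum principle.

(b) Fix $N\ge1$. Let $E_N$ be the space of real functions on $\{(m,n):0\le m\le n\le N\}$ with the maximum norm. For $0\le k\le N$, define $x_k,y_k\in E_N$ by

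$$x_k(m,n)=2\,\mathbb P(\tau_k>\tau_m\text{ or }\tau_k\ge\tau_n)-1,$$

$$y_k(0,n)=1,\qquad y_k(m,n)=2\,\mathbb P(\tau_k\ne\tau_{m-1})-1\quad(m\ge1).$$

These vectors have norm $1$, and their $(0,0)$-coordinates equal $1$. The events defining the $k$-th and $l$-th vectors coincide on $\{\tau_k=\tau_l\}$. So, by (2.2), both $\|x_k-x_l\|$ and $\|y_k-y_l\|$ are at most $2d(k,l)$ for $k\le l$.

For $m<n$, the $(m,n)$-coordinate of $x_n-x_m$ is $2d(m,n)$. Hence $\|x_n-x_m\|=2d(m,n)$. It follows that $x_k\mapsto y_k$, $0\mapsto0$ extends to a nonexpansive mapping $T_N:E_N\to E_N$.

Define $a_n$ by the formula in (2.5). For $1\le m<n\le N$, the $(m,n)$-coordinates of

$$x_n-x_{m-1},\qquad x_{n-1}-x_m,\qquad y_{n-1}-y_{m-1}$$

are $2d(m-1,n)$, $2d(m,n-1)$ and $2d(m-1,n-1)$, respectively. By (2.6) and $Ld=0$, the difference $a_n-a_m$ vanishes at this coordinate, where $x_n-x_m$ attains its norm. Likewise, $a_n$ vanishes at $(0,0)$, where $x_n$ attains its norm. Thus

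$$\{(x_n,a_n):1\le n\le N\}\cup\{(0,0)\}$$

is accretive. By Lemma 2.2 it lies in an $m$-accretive operator $A_N$. Then $x_0,\dots,x_N$ are the first iterates (1.1) for $A_N$ and $I-T_N$.

Let $X$ be the $\ell_\infty$-sum of the spaces $E_N$, which is isometric to $\ell_\infty$. Let $A$ and $T$ act componentwise. All the $T_N$ and all the resolvents of the $A_N$ fix $0$. Hence $A$ is $m$-accretive, $B=I-T$ has the property $(\mathscr N)$ on $(0,1)$, and $0\in Z$. Start from the unit vector whose components are the initial points above. Then $\|x_m-x_n\|\ge2d(m,n)$, and (a) forces equality as well as $\operatorname{dist}(x_0,Z)=1$. ■

**Theorem 3.2.** *We have $\rho_n\le W_n^{-1/2}$. Consequently, for every admissible problem with $Z\ne\emptyset$,*

$$\operatorname{res}(x_n)\le\|v_n\|\le\frac{2\operatorname{dist}(x_0,Z)}{\sqrt{\sum_{k=1}^nc_k^2(1-c_k)}}.$$

*The constant $2$ cannot be decreased.*

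*Proof.* Optimality follows from Theorem 3.1, since $\rho_1\sqrt{W_1}=\sqrt{1-c_1}\to1$ as $c_1\to0$.

Put $\beta=\sqrt2-1$ and

$$p(s)=(1-s)(1-\beta s)=1-\sqrt2\,s+\beta s^2.$$

Let $g=p$ on $[0,1]$ and $g=0$ on $[1,\infty)$. Define $G(0,0)=1$ and, at the other pairs,

$$G(m,n)=g\left(\frac{t_n-t_m}{\sqrt{W_m+W_n}}\right).$$

Since $W_n\le t_n^2$, we have $G=1-d$ on the boundary.

It suffices to prove that $LG\ge0$. Indeed, the maximum principle then gives $d\le1-G$. Since $g(s)\ge1-\sqrt2\,s$, this yields $\rho_{n+1}\le W_n^{-1/2}$ for every choice of $c_{n+1}$, and we let $c_{n+1}\to0$ in (2.3).

Fix $1\le m<n$ and write

$$c=c_m,\qquad b=c_n,\qquad K=\sqrt{W_m+W_n},\qquad s=\frac{t_n-t_m}{K},\qquad \omega=\frac{w_n}{K^2}.$$

If $s\ge1$, then $LG(m,n)\ge0$ trivially. So assume $b/K\le s<1$. The values of $G$ at $(m-1,n)$, $(m,n-1)$ and $(m-1,n-1)$ are $g(z_i/\theta_i)$, $i=1,2,3$, where

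$$z_1=s+\frac cK,\qquad z_2=s-\frac bK,\qquad z_3=s+\frac{c-b}K,$$

$$\theta_1^2=1-\frac{w_m}{K^2},\qquad\theta_2^2=1-\omega,\qquad\theta_3^2=1-\frac{w_m+w_n}{K^2},\qquad \theta_i>0.$$

Define $e(z,\theta)$ by

$$g(z/\theta)=p(z)-\beta(1-\theta^2)+\beta e(z,\theta),$$

and put $e_i=e(z_i,\theta_i)$. Expanding $p$ at $s$ and using $LM=0$, we obtain

$$\beta^{-1}LG(m,n)=\frac{(c-b)^2}{K^2}+\mu_me_1+\mu_ne_2+e_3. \tag{3.1}$$

**Step 1.** *Lower bounds for $e$.*

For $z=\zeta\theta$ with $0\le\zeta\le1$,

$$e(z,\theta)=(1-\theta)\big[(1+\theta)(1+\zeta^2)-(2+\sqrt2)\zeta\big]\ge(1-\theta)(2\theta-\sqrt2)\zeta. \tag{3.2}$$

For $\theta\le z\le2$ we have $p(z)\le p(\theta)$, and so $e(z,\theta)\ge e(\theta,\theta)$. Put

$$\Gamma(y)=(1-\sqrt{1-y})(\sqrt2-\sqrt{1-y}).$$

This function is convex and nonnegative on $[0,1]$, and $\Gamma(0)=0$. The two estimates give

$$e(z,\theta)\ge-\Gamma\big((1-2\theta^2)_+\big),\qquad0\le z\le2. \tag{3.3}$$

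Since $\omega\le b^2/K^2$, we have $z_2\le1-\sqrt\omega$. Hence $\zeta=z_2/\theta_2$ satisfies $\zeta\le1$ and $2\zeta/(1+\zeta^2)\le\theta_2$. The equality in (3.2) now gives

$$e_2\ge(1-\theta_2)(1-\theta_2/\sqrt2)=\Gamma(\omega)/\sqrt2. \tag{3.4}$$

**Step 2.** *The case $K\le b+c-bc$.*

Here $1-s\le c(1-b)/K$. From $e_2\ge0$ and $\omega\le b^2/K^2$ we get

$$G(m,n-1)\ge p(s)+|p'(s)|\,b/K.$$

By convexity, $p(s)\le(1-s)|p'(s)|$. Since $G\ge0$,

$$LG(m,n)\ge\frac{(1-b)|p'(s)|}{K}-\frac{p(s)}c\ge0.$$

**Step 3.** *The case $K>b+c-bc$.*

Now $K>c$, so all the $z_i$ lie in $[0,2]$. Since $K^2\ge2w_m+w_n$, (3.3) gives $e_1\ge0$ and $e_3\ge-\Gamma(y)$, where

$$y=\frac{(2w_m+2w_n-K^2)_+}{K^2}\le\omega.$$

We claim that $y\le\mu_n\omega/\sqrt2$. This is clear if $b\le2/5$, since then $\mu_n\ge3/2$. Otherwise, $2w_m\le c/2$ and $K^2\ge b^2+2bc(1-b)$ give

$$2w_m+2w_n-K^2\le b^2(1-2b)+\tfrac12c(1-2b)^2.$$

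The right side is nonpositive for $b\ge1/2$. For $2/5<b<1/2$, it is at most

$$\frac1{20}+\frac1{50}<\frac1{8\sqrt2}\le\frac{b(1-b)^2}{\sqrt2}=\frac{\mu_nw_n}{\sqrt2}.$$

This proves the claim. By convexity and (3.4),

$$\Gamma(y)\le(y/\omega)\Gamma(\omega)\le\mu_ne_2.$$

Hence (3.1) is nonnegative. ■

**Corollary 3.1.** *Let $c_n\equiv c\in(0,1)$ and $\alpha=1/(2-c)$. Then, for $n\ge2$,*

$$\rho_n=\frac{2\alpha}{\pi c}\int_0^1\sqrt{\frac{1-s}{s}}\,\big(1-4\alpha(1-\alpha)s\big)^{n-2}ds\ \sim\ \frac1{\sqrt{\pi nc^2(1-c)}}\qquad(n\to\infty).$$

*Thus, among constant step sizes, $c=2/3$ has the best asymptotic worst case.*

*Proof.* The recursion (2.1) becomes

$$d(m,n)=(1-\alpha)[d(m-1,n)+d(m,n-1)]+(2\alpha-1)d(m-1,n-1).$$

By [6, Proposition 6], the numbers $c_{m-1,n-1}$ of that paper, for the constant parameter $\alpha$, satisfy the same recursion with the same boundary values. By [6, Propositions 4, 5 and 8], $c_{n-2,n-1}$ equals $2\alpha/\pi$ times the displayed integral and is asymptotic to $\alpha(\pi n\alpha(1-\alpha))^{-1/2}$. ■

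Thus the hypergeometric upper bound of [1, 6] for averaged mappings is, after a change of parameter, the exact worst case of (1.1).

### 3.2. Resonant step sizes

Call an index $k\geq1$ *long* if $c_k>1/2$, and *short* otherwise. If there are infinitely many long indices $k_1<k_2<\cdots$, put

$$\ell_j=\sum_{k_j<k<k_{j+1}}c_k,\qquad\sigma_j=\Big(\sum_{k_j<k<k_{j+1}}c_k^2\Big)^{1/2}.$$

**Definition 3.1.** The sequence $\{c_n\}$ is *resonant* if one of the following holds.

(i) $\sum c_n^2<\infty$.

(ii) There are infinitely many long indices and, for some integer $q\ge1$,

$$\sum_j(1-c_{k_j})<\infty,\qquad\sum_j\sigma_j<\infty,\qquad\sum_j|\ell_{j+q}-\ell_j|<\infty.$$

**Example 3.1.** For $j=2,3,\dots$, take one step of size $1-2^{-j}$, followed by $4^j$ steps of size $4^{-j}$. This sequence satisfies (D), but it is resonant. If instead we take $j4^j$ steps of size $4^{-j}$, the sequence is not resonant, although still $\sum w_n<\infty$.

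**Example 3.2.** Let $X=C$ be the Euclidean plane $\mathbb C$ and $x_0=1$.

- For $A=iI$ and $B=0$, we have $|x_n|^2=\prod_{k\le n}(1+c_k^2)^{-1}$.
- For $A=0$ and $B=(1-i)I$, we have $|x_n|^2=\prod_{k\le n}(1-2c_k(1-c_k))$.

Both problems are admissible, with $Z=\{0\}$ and $\operatorname{res}(x)\ge|x|$. Hence (D) is necessary even in the plane.

For $k_j\le m<k_{j+1}$, write

$$s(m)=t_m-t_{k_j},\qquad \sigma(m)=\Big(\sum_{k_j<k\le m}c_k^2\Big)^{1/2}.$$

The next lemma measures how likely two particles are to fall out of step.

**Lemma 3.1.** *Let $k_i\le m<k_{i+1}$ and $k_j\le n<k_{j+1}$ with $i<j$. Put*

$$\eta=|s(m)-s(n)|+\sigma(m)+\sigma(n).$$

*Let $F$ be the event that the chain started at $(m,n)$ never visits $(k_i,k_j)$. Then*

$$\frac{\min\{1,\eta\}}{7200}\le\mathbb P(F)\le2\eta.$$

*Proof.* We may assume $\eta>0$. Let $S$ and $S'$ be the times at which the two particles reach their respective targets $k_i$ and $k_j$. Put $Y=|S-S'|$.

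The event $F$ occurs exactly when one particle leaves its target while the other, just before that moment, is still above its own target. Let $\Theta$ be the time during which one particle sits at its target and the other is above its own. A long site is left at a rate between $1$ and $2$. Therefore

$$\mathbb E\Theta\le\mathbb P(F)\le2\,\mathbb E\Theta.$$

Also $\Theta\le Y$, with equality outside $F$. Hence

$$\tfrac12\mathbb E\min\{1,Y\}\le\mathbb P(F)\le2\,\mathbb EY. \tag{3.5}$$

The variable $S$ is a sum of independent exponential variables. It has mean $s(m)$, variance $\sigma(m)^2$, and fourth central moment at most $9\sigma(m)^4$. The same holds for $S'$ with $n$ in place of $m$. Thus $\mathbb EY\le\eta$ and $\mathbb EY^4\le9\eta^4$.

Let $\xi(t)$ be the position of the particle from $m$, and let $\tilde N_k$ denote the compensated Poisson processes. Then

$$S-s(m)=-\sum_{k_i<k\le m}c_k\int_0^\infty\mathbf 1_{\{\xi(t-)=k\}}\,(d\tilde N_0+d\tilde N_k).$$

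There is a similar formula for $S'$, involving a disjoint set of sites. Integrals against different $\tilde N_k$ are orthogonal. For a short site $k$, the term with $d\tilde N_k$ has variance $c_k^3\mu_k\ge c_k^2/2$. Consequently,

$$\mathbb EY^2\ge(s(m)-s(n))^2+\tfrac12\big(\sigma(m)^2+\sigma(n)^2\big)\ge\eta^2/5.$$

The Paley-Zygmund inequality for $Y^2$ gives $\mathbb P(Y\ge\eta/4)\ge1/900$. Now apply (3.5). ■

A *slip* is a transition in which exactly one of the two particles leaves a long site. On the event $F$, a slip occurs no later than the departure of the lower particle from $k_i$.

If $\sum w_n<\infty$, there is $j_0$ such that $c_k\notin[1/4,3/4]$ for $k\ge k_{j_0}$. Then

$$\text{a slip from a state with } m\ge k_{j_0}\text{ changes } M \text{ by at least } 1/2. \tag{3.6}$$

**Theorem 3.3.** *For $\{c_n\}\subset(0,1)$, the following statements are equivalent.*

(a) *For every admissible problem with $Z\ne\emptyset$, in every Banach space, and every $x_0\in C$, we have $\operatorname{res}(x_n)\to0$.*

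(b) *$\rho_n\to0$.*

(c) *$\{c_n\}$ is not resonant.*

*If $\{c_n\}$ is resonant, then (a) fails for an $m$-accretive operator $A$ on $X=C=\ell_\infty$.*

*Proof.* Theorem 3.1 gives the equivalence of (a) and (b). It also gives the last assertion once (b) and (c) are shown to be equivalent.

When there are infinitely many long indices, let $\varepsilon_j^q$ be the probability that the chain started at $(k_{j+1}-1,k_{j+q+1}-1)$ never visits $(k_j,k_{j+q})$. Lemma 3.1 bounds $\varepsilon_j^q$ from both sides in terms of

$$\eta_j^q=|\ell_{j+q}-\ell_j|+\sigma_j+\sigma_{j+q}.$$

**Step 1.** *A resonant sequence has $\inf_n\rho_n>0$.*

Case (i) follows from Example 3.2, Theorem 3.1(a) and (2.3).

In case (ii), consider the chain started at $(k_{j+1},k_{j+q+1})$. It may first move both particles and then visit $(k_j,k_{j+q})$. Hence

$$d(k_{j+1},k_{j+q+1})\ge\frac{1-\varepsilon_j^q}{1+\mu_{k_{j+1}}+\mu_{k_{j+q+1}}}\;d(k_j,k_{j+q}).$$

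Both $\varepsilon_j^q\le2\eta_j^q$ and $\mu_{k_j}\le2(1-c_{k_j})$ are summable. Therefore $\liminf_jd(k_j,k_{j+q})>0$.

The sequence $\{\ell_j\}$ is bounded. By the triangle inequality and (2.3),

$$d(k_j,k_{j+q})\le q\,(1+\sup_i\ell_i)\,\rho_{k_j}.$$

Since $\{\rho_n\}$ is nonincreasing, the assertion follows.

**Step 2.** *A reduction for nonresonant sequences.*

Let $\{c_n\}$ be nonresonant. By Theorem 3.2 we may assume that $\sum w_n<\infty$. Since $\sum c_n^2=\infty$, there are then infinitely many long indices, and $\sum_j(1-c_{k_j})<\infty$. The failure of (ii) means that $\sum_j\eta_j^q=\infty$ for every $q\geq1$. By Lemma 3.1,

$$\sum_j\varepsilon_j^q=\infty\qquad\text{for every } q\ge1.$$

Fix an integer $a\ge2$ and put $H=4a(a+1)$. With $j_0$ as in (3.6), choose $j_0<j_1<\dots<j_H$ so that

$$\prod_{j=j_i}^{j_{i+1}-2}(1-\varepsilon_j^q)\le\frac1{2a^2H},\qquad0\le i<H,\quad1\le q\le2a. \tag{3.7}$$

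**Step 3.** *For each long index $N>k_{j_H}$, we have $d(N-1,N)\le3/a$.*

Start the chain at $(N-1,N)$. Stop it at the boundary or as soon as $M\ge a$. The martingale $M$ starts at $c_N<1$ and remains in $[0,a+1]$. Hence it reaches $[a,\infty)$ with probability at most $1/a$, and

$$\mathbb E\sum(\Delta M)^2\le a+1.$$

By (3.6) and Markov's inequality, the probability of at least $H$ slips from states with $m\ge k_{j_0}$ is at most $1/a$.

Suppose that neither of these events occurs, and that the lower particle reaches $0$ without a meeting. Then, for some $i<H$, there is no slip from any state with $k_{j_i}\le m<k_{j_{i+1}}$. Throughout this stretch, the two particles leave long sites simultaneously.

So there is a fixed $q$ such that the upper particle leaves $k_{j+q}$ when the lower one leaves $k_j$. We have $q\ge1$ because they do not meet, and $q\le2a$ because $M<a$. Thus, for each $j=j_{i+1}-2,\dots,j_i$, the chain passes from $(k_{j+1}-1,k_{j+q+1}-1)$ to $(k_j,k_{j+q})$.

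By the strong Markov property and (3.7), the probability of this, summed over $i$ and $q$, is at most $1/a$. This proves Step 3.

It follows that $\rho_N\le6/a$. Since $a$ is arbitrary and $\{\rho_n\}$ is nonincreasing, $\rho_n\to0$. ■

**Remark 3.1.** Resonance under (D) needs both operators. For $A=0$, the second series in (D) suffices by [6]. For $B=0$, the first suffices: apply Theorem 3.2 after normalizing by $\gamma$, and let $\gamma\to\infty$.

## 4. Algorithms on Superreflexive Banach Spaces

We now show that (D) suffices in superreflexive spaces. A uniformly convex renorming does not prove this, since accretivity and the property $(\mathscr N)$ depend on the norm. Instead we subtract a concave function of the gap from the distance between iterates, as in the method of Ishii and Lions [10], and apply Lemma 2.1.

**Theorem 4.1.** *For $\{c_n\}\subset(0,1)$, condition (D) holds if and only if $\operatorname{res}(x_n)\to0$ for every admissible problem with $Z\ne\emptyset$ in every superreflexive Banach space and every $x_0\in C$.*

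*Proof.* Necessity is Example 3.2. Assume (D). By Theorem 3.3, we may suppose that Definition 3.1(ii) holds. Then

$$\sum\sigma_j<\infty,\qquad\sum w_n<\infty,\qquad\sum\ell_j=\infty,$$

the last relation following from the second series in (D). Let $j_0$ be as in (3.6). The iterates are bounded because $Z\ne\emptyset$.

Fix $\varepsilon\in(0,1)$ and put

$$\psi(y)=\varepsilon\log(1+y),\qquad\Phi(m,n)=\|x_m-x_n\|-\psi(t_n-t_m),\qquad\Phi^*(m)=\sup_{n\ge m}\Phi(m,n)\ge0.$$

By Proposition 2.1 and concavity, $L\Phi\ge0$. Stopping the chain when the lower particle first moves or the particles meet, we see that $\Phi^*(m)\le\Phi^*(m-1)$. Let $\varphi=\lim_m\Phi^*(m)$.

It is enough to show that $\varphi=0$ for every $\varepsilon$. Indeed, this gives $\|x_n-x_{n-1}\|\to0$. Hence $v_{k_j}\to0$, and Proposition 2.1(a) completes the proof.

Suppose that $\varphi>0$, and choose $a>0$ with $\psi(a)\ge\sup_{m,n}\|x_m-x_n\|$.

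**Step 1.** *There is $\kappa\in(0,\varphi]$ such that, if $j\ge j_0$, $k_j\le m<k_{j+1}$, $n\ge m$ and $t_n-t_{k_j}\le a+1$, then*

$$\Phi(m,n)\le\Phi^*(k_j-1)-\begin{cases}\kappa,&n<k_{j+1},\\ \kappa\min\{1,|s(m)-s(n)|\},&n\ge k_{j+1}.\end{cases} \tag{4.1}$$

Run the chain from $(m,n)$ until the particles meet or the lower one reaches $k_j-1$. During this run $M\le a+2$, and $\psi''\le-\varepsilon/(a+3)^2$ on $[0,a+2]$. Put $\kappa_1=\varepsilon/(8(a+3)^2)$. By Taylor's formula, the martingale property of $M$, and (3.6),

$$\mathbb E\psi(M_{\rm end})\le\psi(t_n-t_m)-\kappa_1\mathbb P(\text{a slip occurs}).$$

The distance between the iterates is a submartingale, and $\Phi=0$ at a meeting. Therefore

$$\Phi(m,n)\le\Phi^*(k_j-1)-\varphi\,\mathbb P(\text{they meet})-\kappa_1\mathbb P(\text{a slip occurs}).$$

If $n<k_{j+1}$, then either the particles meet, or the departure of the lower one from $k_j$ is a slip. If $n\ge k_{j+1}$, the probability of a slip is bounded below by Lemma 3.1. So $\kappa=\min\{\varphi,\kappa_1/7200\}$ works.

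**Step 2.** *There are $\delta,K>0$ such that, for $j\ge j_0$,*

$$\Phi^*(k_{j+1}-1)\le\Phi^*(k_j-1)-\tfrac12\kappa\delta\min\{1,\ell_j\}+K\sigma_j. \tag{4.2}$$

This is clear if $\ell_j=0$, so let $\ell_j>0$. Let $x(\cdot)$ be the piecewise affine curve with $x(t_n)=x_n$. By Proposition 2.1(a), it is $\Lambda$-Lipschitz with $\Lambda=1+\|v_1\|$.

Apply Lemma 2.1 on $[t_{k_j},t_{k_j}+\min\{1,\ell_j\}]$. We obtain a subinterval $[t-h,t+h]$ with

$$\delta\min\{1,\ell_j\}\le h\le\tfrac12,\qquad\big\|x(t)-\tfrac12(x(t-h)+x(t+h))\big\|\le\tfrac12\kappa h,$$

where $\delta$ does not depend on $j$. Round $t-h$, $t$ and $t+h$ down to grid points $t_{m_-}$, $t_m$ and $t_{m_+}$. Then $k_j\le m_-\le m\le m_+<k_{j+1}$, and each rounding error is at most $\sigma_j$.

Let $n\ge m$. If $t_n-t_{k_j}>a+1$, then $t_n-t_m>a$, so

$$\Phi(m,n)\le0\le\Phi^*(k_j-1)-\kappa.$$

If $t_n-t_{k_j}\le a+1$ and $n<k_{j+1}$, the same final bound follows from (4.1).

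In the remaining case, the convexity of the norm and of $-\psi$ gives

$$\Phi(m,n)\le\tfrac12\big(\Phi(m_-,n)+\Phi(m_+,n)\big)+\tfrac12\kappa h+2(\Lambda+1)\sigma_j.$$

Here the last term accounts for rounding. Moreover,

$$\min\{1,|s(m_-)-s(n)|\}+\min\{1,|s(m_+)-s(n)|\}\ge s(m_+)-s(m_-)\ge2h-\sigma_j.$$

Apply (4.1) at $m_-$ and at $m_+$. In all three cases we conclude that

$$\Phi(m,n)\le\Phi^*(k_j-1)-\tfrac12\kappa h+K\sigma_j,\qquad K=2\Lambda+2+\kappa.$$

Taking the supremum over $n$ and using $\Phi^*(k_{j+1}-1)\le\Phi^*(m)$ proves (4.2).

Finally, $\sum\min\{1,\ell_j\}=\infty$ and $\sum\sigma_j<\infty$. Summing (4.2) contradicts $\Phi^*\ge0$. ■

**Remark 4.1.** For the first sequence in Example 3.1, the residual tends to zero for every solvable admissible problem in every $\ell_\infty^k$, but not for every such problem in $\ell_\infty$. We do not claim that each space which is not superreflexive carries a counterexample.

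## 5. Applications

### 5.1. Application to strong convergence

As in [16], a mapping $S$ is $\phi$-*expansive* if $\|Sx-Sy\|\ge\phi(\|x-y\|)$ for all $x,y$ in its domain. Here $\phi$ is continuous or nondecreasing, $\phi(0)=0$, and $\phi>0$ on $(0,\infty)$.

**Theorem 5.1.** *Let $(\mathscr P)$ be admissible with $Z\ne\emptyset$. Assume either that $\{c_n\}$ is not resonant, or that $X$ is superreflexive and (D) holds. Then the iterates (1.1) converge strongly to a solution in each of the following cases.*

(a) *$I-J_r^{A,B}$ is $\phi$-expansive for some $r\in(0,1)$. In this case the solution $x^*$ is unique, and*

$$\phi(\|x_n-x^*\|)\le2r\rho_n\|x_0-x^*\|.$$

(b) *The closed bounded subsets of $C$ are compact.*

*Proof.* By (2.4) and Theorems 3.3 and 4.1, $x_n-J_r^{A,B}x_n\to0$ for every $r\in(0,1)$. Also, $\|x_n-z\|$ is nonincreasing for each $z\in Z$.

In case (a), $\phi$-expansivity gives uniqueness and

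$$\phi(\|x_n-x^*\|)\le\|x_n-J_r^{A,B}x_n\|\le r\operatorname{res}(x_n).$$

This yields convergence, and Theorem 3.1 gives the estimate. In case (b), a subsequence converges to a fixed point of $J_r^{A,B}$, and monotonicity of the distances gives convergence of the whole sequence. ■

Part (a) reaches the conclusion of [16, Theorem 4.2] without the Tikhonov term and without the boundary condition (R2) of that theorem, and it allows variable step sizes. Part (b) and Example 3.2 give the following characterization.

**Corollary 5.1.** *The iterates (1.1) converge to a solution for every solvable admissible problem in every finite-dimensional normed space, and for every $x_0\in C$, if and only if (D) holds.*

### 5.2. Application to problems without solutions

**Theorem 5.2.** *If $\{c_n\}$ is not resonant, then for every admissible problem in every Banach space,*

$$\lim_{n\to\infty}\operatorname{res}(x_n)=\lim_{n\to\infty}\|v_n\|=\operatorname{dist}\big(0,R(A+B)\big).$$

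*Proof.* For $z\in D(A)$ and $e\in Az+Bz$, Proposition 2.1(a) and Theorem 3.1(a) give

$$\operatorname{dist}\big(0,R(A+B)\big)\le\operatorname{res}(x_n)\le\|v_n\|\le\|e\|+2\rho_n\|x_0-z\|.$$

Let $n\to\infty$, use Theorem 3.3, and take the infimum over $(z,e)$. ■
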